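# Consistency of the Hyvärinen score for state-space models without assuming posterior concentration or filter stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score is an alternative to the log-evidence that tolerates vague priors. Its existing consistency theory for state-space models assumes posterior concentration, and its explicit conditions exclude even linear Gaussian models. We show that the score selects a well-specified model over a misspecified one without identifiability, posterior concentration or filter stability. We then obtain the exact limit of the rescaled score for misspecified models on non-compact spaces. The conditions hold for linear Gaussian and log-normal stochastic volatility models whenever the Kullback–Leibler optimal predictor is unique, and an example shows that the limit can be random otherwise. We also bound the score by the log-Bayes factor in finite samples.

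*Keywords:* Bayes factor, Fisher divergence, misspecification, model selection, state-space model

## 1 Introduction

### 1.1 Model comparison with the Hyvärinen score

Bayes factors are hard to interpret under vague priors. Dawid and Musio (2015) proposed to keep the sequential predictions on which they are built, and to assess them with the score of Hyvärinen (2005),
$$\mathcal H(y,q)=2\,\frac{\Delta q(y)}{q(y)}-\Big\|\frac{\nabla q(y)}{q(y)}\Big\|^2 .$$
A model $M$ with one-step predictive densities $q_t$ receives the *H-score* $\mathcal H_T(M)=\sum_{t=1}^T\mathcal H(Y_t,q_t)$, and smaller values are preferred. Shao, Jacob, Ding and Tarokh (2019, Theorems 1 and 2) proved, for i.i.d. and state-space models, that almost surely
$$\frac1T\big(\mathcal H_T(M_2)-\mathcal H_T(M_1)\big)\longrightarrow D_{\mathcal H}(p_\star,M_2)-D_{\mathcal H}(p_\star,M_1),\tag{1}$$
where $D_{\mathcal H}$ is a Fisher divergence from the data-generating process.

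Their proof assumes that the posterior converges to a point mass and that certain posterior moments converge. Their explicit conditions for state-space models require a transition density bounded above and below, and a measurement log-density with bounded derivatives (Conditions C4 and C5 of their supplement). These conditions rule out autoregressive states and Gaussian noise. The authors leave open both a proof under weaker conditions and posterior concentration under misspecification. We address these questions with three results.

- Theorem 1 gives consistent selection of a well-specified model. The posterior need not converge, and the filter need not forget its initial law.
- Theorem 2 gives (1) for misspecified models on non-compact spaces. Posterior concentration and forgetting are conclusions of the theorem.
- Theorem 3 bounds the H-score by the log-Bayes factor at every sample size, without stationarity.

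The main tool is a weighted integration by parts, which lets the log-score control the H-score directly.

Dawid and Musio (2015) proved consistency for Normal linear models, and Jewson and Rossell (2022) did so for a different, non-prequential criterion based on the same score. On the likelihood side, Shalizi (2009) gives abstract conditions for posterior concentration. Douc, Olsson and Roueff (2020) treat well-specified state-space models, and Chen, Gerber, Andrieu and Douc (2024) treat parameters with artificial dynamics. The work closest to part (a) of Theorem 2 is that of Douc and Moulines (2012) on maximum likelihood in misspecified models. That part extends their analysis, using the same coupling method (Kleptsyna and Veretennikov, 2008; Douc, Fort, Moulines and Priouret, 2009).

Section 2 states the results, Section 3 gives examples and counterexamples, and Section 4 discusses limitations. Proofs are in Section 5.

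### 1.2 Terminology and notation

Observations take values in $\mathbb R^d$. Their law is $\mathbb P_\star$, with expectation $\mathbb E_\star$ and finite-dimensional densities $p_\star$. Almost sure statements refer to $\mathbb P_\star$.

A model $M$ consists of a proper prior $\Pi$ on $\mathbb T$, initial laws $\mu_\theta$ and transition kernels $f_\theta$ on $\mathbb X$, and measurement densities $g_\theta(y|x)$. The spaces $\mathbb T$ and $\mathbb X$ are locally compact, separable and metric. When $\mathbb X$ is a single point, the model is i.i.d.

We write $z=(\theta,x)$ and $g(y|z)=g_\theta(y|x)$, and let $F$ be the kernel of the chain $Z_t=(\Theta,X_t)$. If $\pi_t$ is the law of $Z_t$ given $Y_{1:t-1}$ under $M$, then
$$q_t(y)=\int g(y|z)\,\pi_t(dz),\qquad p_M(Y_{1:T})=\prod_{t=1}^Tq_t(Y_t).$$
For fixed $\theta$, the corresponding law of $X_t$ and density of $Y_t$ are $\pi_{\theta,t}$ and $q_{\theta,t}$. Throughout, $g(\cdot|z)$ and $q_t$ are positive and $C^2$, and $q_t$ can be differentiated twice under the integral sign.

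We call $M$ *misspecified* if there is no $\theta$ and no $f_\theta$-invariant initial law under which the observations have law $\mathbb P_\star$. Finally, we set
$$\mathcal V(y,q)=2\,\frac{|\Delta q(y)|}{q(y)}+\Big\|\frac{\nabla q(y)}{q(y)}\Big\|^2,\qquad L_T=\log\frac{p_\star(Y_{1:T})}{p_M(Y_{1:T})},\qquad \kappa(M)=\limsup_{T\to\infty}\frac{L_T}T .$$
Note that $|\mathcal H|\le\mathcal V$, and that $\kappa(M)\ge0$ because $e^{-L_T}$ is a nonnegative supermartingale. The letter $C$ denotes constants that may change from line to line.

## 2 H-score for state-space models

### 2.1 Consistency without filter stability

The first assumption concerns the data. It is essentially that of Shao et al. (2019), with finite entropies added.

**Assumption A1.** *The process $(Y_t)_{t\in\mathbb Z}$ is stationary and ergodic. Given $\mathcal F_{t-1}=\sigma(Y_{-\infty:t-1})$, the observation $Y_t$ has a positive $C^2$ density $p_t$. The variables $\mathcal H(Y_1,p_1)$, $\log p_1(Y_1)$ and $\log p_\star(Y_1)$ are integrable.*

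Write $h_\star=\mathbb E_\star\mathcal H(Y_1,p_1)$. For $a>0$ and a locally bounded function $w\ge0$, let $\mathcal C(a,w)$ be the class of positive $C^2$ densities $q$ such that
$$\mathcal H(\cdot,q)\ge-w,\qquad \int q(y)\exp\Big(\frac{\mathcal V(y,q)-w(y)}a\Big)dy\le1.\tag{2}$$

**Assumption A2.** *There exist $a$ and $w$ with $\mathbb E_\star w(Y_1)<\infty$ such that, almost surely, $q_t\in\mathcal C(a,w)$ for all large $t$.*

It suffices to check (2) on the measurement densities. Indeed, for a mixture $q=\int g(\cdot|z)\pi(dz)$, the ratios $\nabla q/q$ and $\Delta q/q$ are the conditional expectations of $\nabla g/g$ and $\Delta g/g$ given $y$. Jensen's inequality gives
$$\mathcal H(y,q)\ge\mathbb E[\mathcal H(y,g(\cdot|Z))\mid y],\qquad \mathcal V(y,q)\le\mathbb E[\mathcal V(y,g(\cdot|Z))\mid y].\tag{3}$$
A second application, to the exponential, shows that mixtures inherit (2). In particular, Condition C5 of Shao et al. (2019), imposed uniformly in $\theta$, implies A2. So does Gaussian noise, which C5 excludes (Section 3.1).

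**Assumption A3.** *The model satisfies the following conditions:*

*(a) The map $z\mapsto F(z,\cdot)$ is weakly continuous. For almost every $y$, the map $z\mapsto g(y|z)$ is bounded and continuous.*

*(b) For some $r\ge1$ and almost every $y_{1:r}$, the map $z\mapsto p_M(y_{1:r}|Z_1=z)$ vanishes at infinity.*

Part (b) is an observability condition, and it holds trivially when $\mathbb T\times\mathbb X$ is compact. The latent chain may be reducible, periodic or deterministic.

**Theorem 1.** *Assume A1 and A2. The following statements hold almost surely.*

*(a) If $\kappa(M)=0$, then $\mathcal H_T(M)/T\to h_\star$.*

*(b) If $\kappa(M)<\infty$, A3 holds and $M$ is misspecified, then $\liminf_T\mathcal H_T(M)/T>h_\star$.*

*Hence, if $M_1$ falls under (a) and $M_2$ under (b), then $\liminf_TT^{-1}(\mathcal H_T(M_2)-\mathcal H_T(M_1))>0$.*

A well-specified model has $\kappa(M)=0$ when its prior charges complete-data Kullback–Leibler neighborhoods of the truth. A logarithmic moment condition gives $\kappa(M)<\infty$. Neither condition involves the filter, and both are detailed in Section 5.2.

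### 2.2 Limit of the H-score for misspecified models

To rank two misspecified models, we need the value of the limit. Let $G(y)=\max\{1,\sup_zg(y|z)\}$ and, with $r$ as in A3, define the sub-Markov kernels
$$Q_{\theta,t}(x,dx')=\frac{p_M(Y_{t:t+r-1},\,X_{t+r}\in dx'\mid X_t=x,\theta)}{G(Y_t)\cdots G(Y_{t+r-1})}.$$

**Assumption A4.** *The following conditions hold:*

*(a) The prior has full support, $\theta\mapsto\mu_\theta$ is weakly continuous, and $\mathbb E_\star\log G(Y_1)<\infty$.*

*(b) On an open set $\mathbb Y_0\subseteq\mathbb R^d$ with Lebesgue-null complement, $g$ and its first two $y$-derivatives are continuous in $z$, and bounded in $z$ locally uniformly in $y$.*

*(c) Almost surely, $Q_{\theta,1}(x,dx')$ has a density with respect to a fixed Radon measure $\nu$, and this density is positive and continuous in $(\theta,x,x')$.*

*(d) For each compact $\mathbb T_0\subseteq\mathbb T$, there is a nonempty compact $D\subseteq\mathbb X$ such that $u_t=-\log\inf_{\theta\in\mathbb T_0,\,x\in D}Q_{\theta,t}(x,D)$ is integrable.*

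**Theorem 2.** *Assume A1, A3 and A4.*

*(a) There are stationary, $\mathcal F_{t-1}$-measurable laws $\bar\pi_{\theta,t}$ such that $\|\pi_{\theta,t}-\bar\pi_{\theta,t}\|_{TV}\to0$ almost surely, locally uniformly in $\theta$. Define*
$$\bar q_{\theta,t}=\int g_\theta(\cdot|x)\,\bar\pi_{\theta,t}(dx),\qquad \ell(\theta)=\mathbb E_\star\log\bar q_{\theta,1}(Y_1).$$
*Then $\ell$ is finite and continuous, and its maximizers form a nonempty compact set $\mathbb T^\star$. Almost surely, the posterior mass of every neighborhood of $\mathbb T^\star$ tends to one.*

*(b) Assume also A2, and suppose that all $\theta\in\mathbb T^\star$ give the same density $\bar q_{\theta,1}=\bar q_1$ almost surely. Then $\mathcal H_T(M)/T\to h_\star+D_{\mathcal H}(p_\star,M)$ almost surely, where*
$$D_{\mathcal H}(p_\star,M)=\mathbb E_\star\int\|\nabla\log p_1(y)-\nabla\log\bar q_1(y)\|^2\,p_1(y)\,dy .$$
*This quantity is finite, and it vanishes if and only if $\bar q_1=p_1$ almost surely. In particular, (1) holds for any two such models.*

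The uniqueness required in (b) concerns the predictor, so label switching and other failures of identifiability are allowed. The equicontinuity, posterior moment and boundary conditions of Shao et al. (2019) are not needed.

### 2.3 Finite-sample comparison with the log-Bayes factor

The next result quantifies Theorem 1(a) and does not use A1 to A4. Let
$$R_T=\mathcal H_T(M)-\sum_{t=1}^T\mathcal H\big(Y_t,p_\star(\cdot|Y_{1:t-1})\big).$$

**Theorem 3.** *Suppose that each of the densities $q_t$ and $p_\star(\cdot|Y_{1:t-1})$ is a positive $C^2$ density $q$ with $\int q\,e^{\mathcal V(\cdot,q)/a}\le2$. Then, for all $T\ge1$ and $|c|\le1/(2a)$,*
$$\mathbb E_\star\exp(cR_T-L_T/2)\le\exp(8a^2c^2T).\tag{4}$$
*Let $k_T=\mathbb E_\star L_T$ and $\Lambda_T=L_T^++\log T$. Then*
$$\mathbb E_\star R_T\le a\big(4\sqrt{Tk_T}+k_T\big),\qquad |R_T|\le14a\big(\sqrt{T\Lambda_T}+\Lambda_T\big),$$
*the first whenever $k_T<\infty$, and the second almost surely for all large $T$. The order $\sqrt{Tk_T}$ cannot be improved as $k_T/T\to0$.*

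By (3), the hypothesis can again be checked on measurement densities, whatever the latent process and the prior. For Gaussian mixtures, sharper bounds on the expected score of a single observation are available (Jiang and Zhang, 2009; Chen and Wu, 2026).

## 3 Illustrations

In this section the data satisfy A1 and $\mathbb E_\star\|Y_1\|^2<\infty$. Priors have full support, and initial laws depend continuously on $\theta$.

### 3.1 Models with Gaussian measurement noise

Let $g(\cdot|z)=\mathcal N(m(z),\Sigma(z))$ with $\Sigma(z)\succeq\sigma^2I$. In terms of the standardized residual $\varepsilon$,
$$\mathcal H\ge-2d/\sigma^2,\qquad \mathcal V\le(3\|\varepsilon\|^2+2d)/\sigma^2.$$
Hence A2 holds with a constant $w$, and $q_t$ meets the hypothesis of Theorem 3.

If $\mathbb T\times\mathbb X$ is compact and $m,\Sigma$ are continuous, then $-\log q_t(Y_t)\le C(1+\|Y_t\|^2)$, so $\kappa(M)<\infty$. Theorem 1(b) then applies to all weakly continuous latent dynamics.

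For a non-compact example, take
$$X_{t+1}=A_\theta X_t+B_\theta U_t,\qquad Y_t=C_\theta X_t+S_\theta\varepsilon_t,$$
with independent standard Normal noises and matrices that are continuous on a compact $\mathbb T$. Suppose that $S_\theta$ is invertible and that the system is observable and controllable. Take $r=\dim\mathbb X$, as in Section 4.1 of Douc and Moulines (2012). Given $X_1=x$, the vector $(Y_{1:r},X_{r+1})$ is a nondegenerate Normal, and the mean of $Y_{1:r}$ is an injective linear function of $x$. This gives A3 and A4.

### 3.2 Stochastic volatility models

Let $Y_t=e^{X_t/2}\varepsilon_t$, where $(X_t)$ is a stationary Gaussian AR(1) process. Its mean, autoregressive coefficient and innovation variance range over a compact subset of $\mathbb R\times[0,1)\times(0,\infty)$. Here
$$\mathcal V(y,g(\cdot|x))\le3y^2e^{-2x}+2e^{-x},$$
so we need to bound the filtering moments of $e^{-X_t}$.

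The likelihood of $x_{1:t}$ is proportional to $\prod_ie^{-x_i/2}$ times the nondecreasing function $\prod_i\exp(-y_i^2e^{-x_i}/2)$. The covariance matrix of $X_{1:t}$ has nonnegative entries and uniformly bounded row sums. The first factor therefore only shifts each Gaussian mean by a bounded amount. Normal vectors with nonnegative covariances are associated (Pitt, 1982), so the second factor cannot increase the expectation of $e^{-kX_t}$ for $k>0$.

Thus $\mathbb E[e^{-kX_t}|y_{1:t},\theta]$ is bounded uniformly in $t$, $y_{1:t}$ and $\theta$. By (3), $\mathcal V(y,q_t)\le C(1+y^2)$, which gives A2. Assumptions A3 and A4 hold with $r=1$ and $\mathbb Y_0=\mathbb R\setminus\{0\}$. For A4(a), note that $G(y)\le1+C/|y|$, and that the marginal density of $Y_1$ is bounded by $\mathbb E_\star\int|p_1'|$, which is finite by (5) below.

### 3.3 Counterexamples

*Theorem 1(a) fails without A2.* Let the data be i.i.d. with density proportional to $e^{-y^4}$. Take $X_t=t$, and let the model predict this density, shifted by $t^{1/5}$ when $t$ is a power of two. Then $L_T=O(T^{4/5})$, while $\mathcal H_T(M)$ is of order $T^{6/5}$ along the powers of two.

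*Theorem 1(b) fails without A3(b).* Let the data be i.i.d. $\mathcal N(0,1)$, and take $X_t=t$ and $g(\cdot|x)=\frac12\mathcal N(0,1)+\frac12\mathcal N(x,1)$. The model is misspecified and $\kappa(M)=\log2$. The second component contributes a summable sequence to the score, so $\mathcal H_T(M)/T\to h_\star$. This is the blindness to isolated components described by Wenliang and Kanagawa (2020).

*Theorem 2(b) fails without uniqueness.* Keep the same data, and consider the i.i.d. model $\{\mathcal N(0,v_1),\mathcal N(0,v_2)\}$, where $v_1<1<v_2$ give the same value to $1/v+\log v$. The Fisher divergences $D_j=(1-1/v_j)^2$ differ, because $\log\frac{1+s}{1-s}>2s$ on $(0,1)$. The log posterior odds form a centered random walk, so the posterior oscillates as in Berk (1966).

The absolute value of this walk tends to infinity in probability, and $|\mathcal H(y,q_t)|\le C(1+y^2)$. Replacing each $q_t$ by the currently favored Normal therefore changes $\mathcal H_T(M)/T$ by $o(1)$ in $L^1$. The strong law for martingales and the arcsine law of Erdős and Kac (1947) then give
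$$\mathcal H_T(M)/T\xrightarrow{\ \mathcal D\ }h_\star+\Gamma D_1+(1-\Gamma)D_2,\qquad\Gamma\sim\mathrm{Beta}(1/2,1/2).$$
No deterministic limit exists, although Theorem 1(b) still applies.

## 4 Discussion

Our assumptions are not formally weaker than those of Shao et al. (2019). Their Conditions C4 and C5 concern the limiting parameter only, and their assumptions on the posterior take care of the other parameters. Ours concern the whole model, which is what allows them to be checked.

We have not verified A2 for their Lévy-driven volatility models, and we do not treat discrete observations. Our results also do not decide between two well-specified models, whose scores agree to first order.

## 5 Proofs

### 5.1 Proofs of Theorems 1 to 3

Lemmas are stated where they are used, and proved in Section 5.3. Sets, levels and test functions are drawn from fixed countable families, so we may argue along a single sample path. The *martingale law* refers to the strong law for martingale differences bounded in $L^2$.

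Write $\langle x_t\rangle=\limsup_TT^{-1}\sum_{t\le T}x_t$. We call a sequence $(x_t)$:

- *negligible* if $\langle\min(1,|x_t|)\rangle=0$;
- *tight* if $\langle\mathbf 1(|x_t|>N)\rangle\to0$ as $N\to\infty$;
- *uniformly integrable* if $\langle|x_t|\mathbf 1(|x_t|>N)\rangle\to0$ as $N\to\infty$.

By the ergodic theorem, finite stationary sequences are tight, and integrable ones are uniformly integrable. A negligible, uniformly integrable sequence satisfies $\langle|x_t|\rangle=0$.

We first record two bounds. With $u=\sqrt p$ we have $p\,\mathcal H(\cdot,p)=4u\Delta u$. For a smooth cutoff $0\le\zeta\le1$, integration by parts gives
$$\int\zeta^2\|\nabla u\|^2\le2\int|u\Delta u|+4\int u^2\|\nabla\zeta\|^2.$$
Letting $\zeta\uparrow1$ yields $\int p\|\nabla\log p\|^2\le2\int p|\mathcal H(\cdot,p)|$. Under A1, therefore,
$$\mathbb E_\star\mathcal V(Y_1,p_1)<\infty.\tag{5}$$
Next, for every ball $B$ and every $k$, the integral $\int_Bq\,\mathcal V(\cdot,q)^k$ is bounded over $\mathcal C(a,w)$. Morrey's inequality for $q^{1/(2d)}\in W^{1,2d}(B)$ then bounds $\sup_Bq$, and it follows that
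$$\sup_{q\in\mathcal C(a,w)}\Big(\sup_Bq+\int_B\|\nabla q\|^2+\int_B|\Delta q|^2\Big)<\infty.\tag{6}$$

Let $\lambda_t=\log(p_t/q_t)$ and $\xi_t=\mathcal H(\cdot,q_t)-\mathcal H(\cdot,p_t)$. When they appear as sequences in $t$, these functions are evaluated at $Y_t$. We have
$$\mathcal H_T(M)=Th_\star+\sum_{t\le T}\xi_t+o(T),\qquad |\xi_t|+\|\nabla\lambda_t\|^2\le3\big(\mathcal V(\cdot,p_t)+\mathcal V(\cdot,q_t)\big).$$
Since $p_t\xi_t=p_t\|\nabla\lambda_t\|^2-2\operatorname{div}(p_t\nabla\lambda_t)$, every $\chi\in C^1(\mathbb R)$ satisfies
$$p_t\Big(\chi(\lambda_t)\,\xi_t-(\chi+2\chi')(\lambda_t)\,\|\nabla\lambda_t\|^2\Big)=-2\operatorname{div}\big(\chi(\lambda_t)\,p_t\nabla\lambda_t\big).\tag{7}$$
If a vector field and its divergence are both integrable, a cutoff argument shows that the divergence integrates to zero. The choice $\chi=1$ gives the identity of Hyvärinen (2005).

Under A2, when taking conditional expectations of scores, we replace $q_t$ by a fixed member of $\mathcal C(a,w)$ whenever it lies outside this class. This change is predictable and affects finitely many terms.

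**Lemma 1.** *Assume A1 and A2, and write $\kappa=\kappa(M)$. Almost surely:*

*(a) $\langle|\lambda_t|\rangle\le\kappa+4\sqrt\kappa$.*

*(b) The sequence $(\mathcal V(Y_t,q_t)-a\lambda_t^+)^+$ is uniformly integrable.*

*(c) If $A_t$ is $\mathcal F_t$-measurable and $|A_t|\le C\min(1,e^{-\lambda_t/4})\big(\mathcal V(Y_t,p_t)+\mathcal V(Y_t,q_t)\big)$, then $A_t$ is integrable and $\sum_{t\le T}(A_t-\mathbb E_\star[A_t|\mathcal F_{t-1}])=o(T)$.*

Suppose that $|\chi(s)|+|\chi'(s)|\le C\min(1,e^{-s/4})$. By Lemma 1(c), the field in (7) and its divergence are integrable, and
$$\sum_{t\le T}\chi(\lambda_t)\,\xi_t=\sum_{t\le T}(\chi+2\chi')(\lambda_t)\,\|\nabla\lambda_t\|^2+o(T).\tag{8}$$

#### 5.1.1 Proof of Theorem 1(a)

By Lemma 1(a), $\langle|\lambda_t|\rangle=0$. By Lemma 1(b) and (5), the sequences $\xi_t$ and $\|\nabla\lambda_t\|^2$ are then uniformly integrable. Applying (8) with $\chi(s)=2/(1+e^s)$ gives
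$$\sum_{t\le T}\xi_t=\sum_{t\le T}\Big((1-\chi)(\lambda_t)\,\xi_t+(\chi+2\chi')(\lambda_t)\,\|\nabla\lambda_t\|^2\Big)+o(T).$$
The functions $1-\chi$ and $\chi+2\chi'$ are bounded and continuous, and both vanish at zero. The summands on the right are thus negligible and uniformly integrable, so their sum is $o(T)$. ∎

#### 5.1.2 Proof of Theorem 1(b)

*Step 1: a lower bound on the score.* Define
$$\psi_t=\frac{q_t}{p_t+q_t},\qquad J_t=\int p_t\|\nabla\psi_t\|^2,\qquad W_t=w(Y_t)+\mathcal V(Y_t,p_t).$$
For $\delta\in(0,1]$, take $\chi(s)=1/(1+\delta e^{s/4})$. Then
$$(\chi+2\chi')(s)\ge\tfrac12\chi(s)\ge\tfrac14\min(1,e^{-s/4}),\qquad\|\nabla\psi_t\|^2\le\min(1,e^{-\lambda_t/4})\|\nabla\lambda_t\|^2.$$
Equation (8) and Lemma 1(c) give $\sum_{t\le T}\chi(\lambda_t)\xi_t\ge\frac14\sum_{t\le T}J_t-o(T)$. By the first inequality in (2),
$$(1-\chi(\lambda_t))\,\xi_t\ge-\min(1,\delta e^{\lambda_t/4})\,W_t .$$
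The sequence $(\lambda_t)$ is tight by Lemma 1(a), and $(W_t)$ is uniformly integrable. Hence $\langle\min(1,\delta e^{\lambda_t/4})W_t\rangle\to0$ as $\delta\to0$, and
$$\sum_{t\le T}\xi_t\ge\frac14\sum_{t\le T}J_t-o(T).$$
Suppose that the conclusion fails on the given path. Then $T^{-1}\sum_{t\le T}J_t\to0$ along a subsequence $\mathcal T$.

*Step 2: the predictions merge along $\mathcal T$.*

**Lemma 2.** *Assume A1 to A3 and $\kappa(M)<\infty$. For each $\epsilon>0$, there are a compact set $K$ and a ball $B$ with $\langle\pi_t(K^c)\rangle\le\epsilon$ and $\langle\int_{B^c}(p_t+q_t)\rangle\le\epsilon$.*

Fix such a ball and let $\bar\psi_t$ be the Lebesgue average of $\psi_t$ over it. Set
$$\alpha_t=\int_B|q_t-\bar\psi_t(p_t+q_t)|,\qquad\tau_t=\int_{B^c}(p_t+q_t).$$
The Poincaré inequality on $B$ gives
$$\alpha_t\le C\,\sup_B(p_t+q_t)\,\big(\inf_Bp_t\big)^{-1/2}J_t^{1/2}.$$
The factor multiplying $J_t^{1/2}$ is tight, by stationarity and (6). The averages of $\min(1,\alpha_t)$ therefore tend to zero along $\mathcal T$.

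Moreover, $\int|q_t-\bar\psi_t(p_t+q_t)|\le\alpha_t+\tau_t$. Both densities have mass one, so $|1-2\bar\psi_t|\le\alpha_t+\tau_t$. Together with $\|p_t-q_t\|_1\le2$, these bounds give
$$\|p_t-q_t\|_1\le4\min(1,\alpha_t)+4\tau_t.$$
Since $\epsilon$ is arbitrary,
$$T^{-1}\sum_{t\le T}\|p_t-q_t\|_1\to0\quad\text{along }\mathcal T.\tag{9}$$

*Step 3: the model generates the data.* By Lemma 2, we can thin $\mathcal T$ so that $T^{-1}\sum_{t\le T}\pi_t$ converges weakly to a probability measure $\pi$. For bounded continuous functions $\varphi$ on $\mathbb R^d$ and $v$ on $\mathbb T\times\mathbb X$, put
$$F_\varphi v(z)=Fv(z)\int\varphi(y)g(y|z)\,dy.$$
This function is bounded and continuous, by A3(a) and Scheffé's lemma.

If $Y_t$ were drawn from $q_t$, Bayes' formula would give $\varphi(Y_t)\pi_{t+1}(v)$ the conditional mean $\pi_t(F_\varphi v)$. Its conditional mean under $p_t$ differs from this by at most $C\|p_t-q_t\|_1$. For a bounded predictable sequence $c_t$, the martingale law and (9) thus give
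$$T^{-1}\sum_{t\le T}c_t\big(\varphi(Y_t)\,\pi_{t+1}(v)-\pi_t(F_\varphi v)\big)\to0\quad\text{along }\mathcal T.\tag{10}$$
With $c_t=1$ and $\varphi=1$, this shows that $\pi F=\pi$.

Now fix $\varphi_1,\dots,\varphi_k$, and apply (10) for $j=k,\dots,1$ with
$$\varphi=\varphi_j,\qquad v=F_{\varphi_{j+1}}\cdots F_{\varphi_k}1,\qquad c_t=\prod_{i<j}\varphi_i(Y_{t-j+i}).$$
These relations telescope, and the ergodic theorem yields
$$\mathbb E_\star[\varphi_1(Y_1)\cdots\varphi_k(Y_k)]=\pi(F_{\varphi_1}\cdots F_{\varphi_k}1).$$
The chain started from $\pi$ therefore produces observations with law $\mathbb P_\star$.

For almost every $\theta$, the conditional law of $x$ given $\theta$ under $\pi$ is $f_\theta$-invariant. So $\mathbb P_\star$ is a mixture of stationary laws of the model. Being ergodic, it equals almost all of them, which contradicts misspecification. ∎

#### 5.1.3 Proof of Theorem 2

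**Lemma 3.** *Assume A1, A3 and A4. The laws $\bar\pi_{\theta,t}$ of Theorem 2(a) exist, are weakly continuous in $\theta$, and satisfy the filtering recursion. With $\mathbb T_0$ and $D$ as in A4(d), almost surely,*
$$\inf_{\theta\in\mathbb T_0}\bar\pi_{\theta,t}(D)>0,\qquad\sup_{\theta\in\mathbb T_0}\|\pi_{\theta,t}-\bar\pi_{\theta,t}\|_{TV}\to0 .$$

For a predictive density $q$, write $e_t(q)=\log\{G(Y_t)/q(Y_t)\}\ge0$.

**Lemma 4.** *Under the same assumptions, there are constants $\epsilon_N\to0$ such that, almost surely,*
$$\limsup_T\sup_{\theta\in\mathbb T_0}\frac1T\sum_{t\le T}e_t(q_{\theta,t})\,\mathbf 1\{e_t(q_{\theta,t})>N\}\le\epsilon_N .$$
*The same bound holds for $\bar q_{\theta,t}$. It also holds for $q_t$ if the posterior mass of $\mathbb T_0$ tends to one.*

*Part (a).* The quantity $\min(e_t(q),N)$ is an $e^N$-Lipschitz function of $q(Y_t)/G(Y_t)$. By Lemma 3, its values at $q_{\theta,t}$ and $\bar q_{\theta,t}$ differ by $o(1)$, uniformly on $\mathbb T_0$. The value at $\bar q_{\theta,t}$ is stationary, bounded and continuous in $\theta$. Its averages therefore converge uniformly, by the ergodic theorem in $C(\mathbb T_0)$ (Ranga Rao, 1962).

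Lemma 4 removes the truncation from the averages uniformly in $\theta$. By the ergodic theorem, it also removes it from the expectations. Hence $\ell$ is finite and continuous, and $T^{-1}\log p_M(Y_{1:T}|\theta)\to\ell(\theta)$ uniformly on compact sets.

For the remaining parameters, let $\gamma_t=\sup_{\theta\notin\mathbb T_0,\,x}Q_{\theta,t}(x,\mathbb X)\le1$. Cut the sample into blocks of length $r$ in each of the $r$ possible ways, and take the geometric mean of the resulting bounds. This gives
$$\sup_{\theta\notin\mathbb T_0}p_M(Y_{1:T}|\theta)\le\prod_{t\le T}G(Y_t)\prod_{t\le T-r+1}\gamma_t^{1/r}.$$
By A3(b) and monotone convergence, $\mathbb E_\star\log\gamma_1\to-\infty$ as $\mathbb T_0$ exhausts $\mathbb T$. Thus $\mathbb T^\star$ is nonempty and compact, and every open neighborhood $U$ of it satisfies
$$\limsup_TT^{-1}\log\sup_{\theta\notin U}p_M(Y_{1:T}|\theta)<\max\ell.$$
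Since the prior has full support, $T^{-1}\log p_M(Y_{1:T})\to\max\ell$. The posterior mass of $U^c$ therefore vanishes.

*Part (b).* Write $j(q)=(q,\nabla q,\Delta q)$, and let $U$ be a compact neighborhood of $\mathbb T^\star$. For $y\in\mathbb Y_0$, A4(b) gives a finite $C(y)$ such that
$$\begin{aligned}\|j(q_t)(y)-j(\bar q_t)(y)\|\le{}&C(y)\Big(\Pi(U^c|Y_{1:t-1})+\sup_{\theta\in U}\|\pi_{\theta,t}-\bar\pi_{\theta,t}\|_{TV}\Big)\\&+\sup_{\theta\in U}\|j(\bar q_{\theta,t})(y)-j(\bar q_t)(y)\|.\end{aligned}$$
The bracket tends to zero. The last term is stationary, both at fixed $y$ and at $y=Y_t$, and it decreases to zero as $U\downarrow\mathbb T^\star$. The left side is therefore negligible at $y=Y_t$, and tends to zero in probability at each fixed $y\in\mathbb Y_0$. Since $j(\bar q_t)(Y_t)$ and $1/\bar q_t(Y_t)$ are tight, the sequence $\mathcal H(Y_t,q_t)-\mathcal H(Y_t,\bar q_t)$ is negligible.

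We next show that both scores are uniformly integrable. For $q_t$, we have $\lambda_t^+\le|\log p_t(Y_t)|+e_t(q_t)$, so Lemmas 4 and 1(b) apply.

For $\bar q_t$, shift each $q_t$ back to time 1 and extract a subsequence. Almost surely, this yields densities in $\mathcal C(a,w)$ for which $j$ converges almost everywhere to $j(\bar q_1)$. By Fatou's lemma, $\bar q_1$ satisfies the integral bound in (2). Equivalently,
$$\zeta=\frac{\mathcal V(Y_1,\bar q_1)-w(Y_1)}a-\log\frac{p_1(Y_1)}{\bar q_1(Y_1)}$$
satisfies $\mathbb E_\star[e^\zeta|\mathcal F_0]\le1$. As $w(Y_1)$ and both logarithms are integrable, so is $\mathcal V(Y_1,\bar q_1)$. The ergodic theorem now gives
$$\mathcal H_T(M)/T\to\mathbb E_\star\mathcal H(Y_1,\bar q_1).$$

It remains to identify this limit. By (6), the almost everywhere convergence above also holds in $L^1$ on each ball. So $\nabla\bar q_1$ and $\Delta\bar q_1$ are locally square-integrable weak derivatives on all of $\mathbb R^d$. The mixture $\bar q_1$ is locally bounded away from zero, so (7) holds weakly for $p_1$ and $\bar q_1$ with $\chi=1$. All its terms are integrable, and integrating gives
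$$\mathbb E_\star\mathcal H(Y_1,\bar q_1)-h_\star=D_{\mathcal H}(p_\star,M).$$
If this vanishes, then $\log(p_1/\bar q_1)$ is constant in $y$, and the two densities coincide. ∎

#### 5.1.4 Proof of Theorem 3

In this proof, $p_t$ stands for $p_\star(\cdot|Y_{1:t-1})$. The Cauchy–Schwarz inequality gives
$$\int\sqrt{p_tq_t}\,\exp\Big(\frac{\mathcal V(\cdot,p_t)+\mathcal V(\cdot,q_t)}{2a}\Big)\le2 .$$
We may therefore integrate (7) with $\chi(s)=e^{-s/2}$. As $\chi+2\chi'=0$, we obtain
$$\int\sqrt{p_tq_t}\,\xi_t=0 .$$
For $|c|\le1/(2a)$, comparing power series gives $e^{c\xi}\le1+c\xi+4a^2c^2e^{|\xi|/(2a)}$. Hence
$$\mathbb E_\star\big[e^{c\xi_t-\lambda_t/2}\mid Y_{1:t-1}\big]=\int\sqrt{p_tq_t}\,e^{c\xi_t}\le1+8a^2c^2,$$
and (4) follows by iteration.

If $k_T<\infty$, then (4) with both signs of $c$ shows that $R_T$ is integrable. Jensen's inequality gives $\mathbb E_\star R_T\le k_T/(2c)+8a^2cT$, and minimizing over $c\in(0,1/(2a)]$ gives the first bound.

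For the second, apply Markov's inequality at $c=\pm i/(2aT)$ for $1\le i\le T$. By the Borel–Cantelli lemma, for all large $T$ and all such $i$,
$$|R_T|\le\frac{2aT}i\Big(\frac{L_T}2+3\log T\Big)+4ai.$$
It remains to take $i=\min(T,\lceil\sqrt{T\Lambda_T}\rceil)$.

For sharpness, let the data be i.i.d. with standard Normal density $p$. Let $q_t(y)=p(y)\{1+\epsilon\sin(y/\sqrt\epsilon)\}$ with $0<\epsilon\le1/2$. Then $\mathcal V(y,q_t)\le C(1+y^2)$, so a single value of $a$ works for all $\epsilon$. On the other hand,
$$k_T\le T\int\frac{(p-q_t)^2}{q_t}\le2T\epsilon^2,\qquad \mathbb E_\star R_T=T\int p\,(\lambda_t')^2\ge\frac29T\epsilon.\qquad∎$$

### 5.2 Sufficient conditions on the prior

Under A1, the ergodic theorem for densities (Barron, 1985) states that, almost surely,
$$T^{-1}\log p_\star(Y_{1:T})\to\mathbb E_\star\log p_1(Y_1).\tag{11}$$

**Condition C1.** *The data come from a stationary ergodic state-space process $(\mu_\star,f_\star,g_\star)$ on $\mathbb X$. For every $\epsilon>0$, the prior charges the set of $\theta$ such that $\mu_\star\ll\mu_\theta$ and*
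$$k(\theta)=\int\Big(\mathrm{KL}\big(f_\star(\cdot|x),f_\theta(\cdot|x)\big)+\mathrm{KL}\big(g_\star(\cdot|x),g_\theta(\cdot|x)\big)\Big)\mu_\star(dx)<\epsilon.$$

Condition C1 implies $\kappa(M)=0$, by the complete-data argument of Douc et al. (2020). To see this, fix $\epsilon$ and call $S$ the set above. For $\theta\in S$, let $1/\rho_T(\theta)$ be the density of the true law of $(X_{1:T},Y_{1:T})$ with respect to its law under $\theta$.

A change of measure gives $\mathbb E_\star[e^{L_T}\int_S\rho_T\,d\Pi]\le1$, so $e^{L_T}\int_S\rho_T\,d\Pi\le T^2$ for all large $T$. The ergodic theorem gives $T^{-1}\log\rho_T(\theta)\to-k(\theta)$. By Fubini's theorem and Fatou's lemma, $e^{\epsilon T}\int_S\rho_T\,d\Pi\to\infty$. Hence $\kappa(M)\le\epsilon$.

**Condition C2.** *Some set $S\subseteq\mathbb T\times\mathbb X$ satisfies $\pi_1(S)>0$, $\inf_{z\in S}F(z,S)>0$ and $\mathbb E_\star\log^-\inf_{z\in S}g(Y_1|z)<\infty$.*

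Condition C2 implies $\kappa(M)<\infty$: restrict the evidence to latent paths that remain in $S$, and use (11). By Section 5.1.3, so do A3 and A4 together.

### 5.3 Proofs of intermediary results

#### 5.3.1 Proof of Lemma 1

(a) We use a standard martingale argument for Hellinger distances (see Walker, 2004). By (11), $\langle\lambda_t\rangle=\kappa$. Let $b_t^2=\int(\sqrt{p_t}-\sqrt{q_t})^2$. Since $\mathbb E_\star[e^{-\lambda_t/2}|\mathcal F_{t-1}]=1-b_t^2/2$, the process $\exp\{\frac12\sum_{t\le T}(b_t^2-\lambda_t)\}$ is a nonnegative supermartingale. Thus $\langle b_t^2\rangle\le\kappa$.

The variable $\lambda_t^-\le2|\sqrt{q_t/p_t}-1|$ has conditional second moment at most $4b_t^2\le8$. The martingale law gives $\langle\lambda_t^-\rangle\le2\sqrt\kappa$, and we conclude with $|\lambda_t|=\lambda_t+2\lambda_t^-$.

(b) Let $\zeta_t=(\mathcal V(Y_t,q_t)-w(Y_t))/a-\lambda_t$. By (2), $\mathbb E_\star[e^{\zeta_t}|\mathcal F_{t-1}]\le1$. So $\zeta_t^+$ has bounded conditional moments, and the martingale law gives $\langle(\zeta_t^+)^2\rangle<\infty$. The claim follows from
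$$\mathcal V(Y_t,q_t)-a\lambda_t^+\le w(Y_t)+a\zeta_t^+.$$

(c) Let $W_t'=\min(1,e^{-\lambda_t/4})(\mathcal V(Y_t,q_t)-w(Y_t))^+$. Then $|A_t|\le C(W_t+W'_t)$, where $W_t=w(Y_t)+\mathcal V(Y_t,p_t)$ is stationary and integrable. By (2),
$$\mathbb E_\star[W_t'^4|\mathcal F_{t-1}]\le\int q_t\,\{(\mathcal V(\cdot,q_t)-w)^+\}^4\le24a^4.$$
The martingale law applies to the bounded variables $A_t\mathbf 1(W_t+W_t'\le2N)$. The remainder is at most $2C\{W_t\mathbf 1(W_t>N)+W_t'^2/N\}$. By the ergodic theorem and the martingale law, the limiting averages of this bound and of its conditional expectation tend to zero as $N\to\infty$. ∎

#### 5.3.2 Proof of Lemma 2

For compact sets $K_0$ and $K$, Bayes' formula gives
$$\pi_{t+r}(K^c)\le\frac{\sup_{z\notin K_0}p_M(Y_{t:t+r-1}|Z_t=z)+\sup_{z\in K_0}F^r(z,K^c)\prod_{i=0}^{r-1}G(Y_{t+i})}{\prod_{i=0}^{r-1}q_{t+i}(Y_{t+i})}.$$
The reciprocal of the denominator is tight, because $1/q_t(Y_t)=e^{\lambda_t}/p_t(Y_t)$ and $(\lambda_t)$ is tight. The numerator is stationary. It can be made arbitrarily small in probability by choosing $K_0$ with A3(b), and then $K$ with A3(a). Since $\pi_t(K^c)\le1$, we can make $\langle\pi_t(K^c)\rangle$ arbitrarily small.

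By Scheffé's lemma, $\{g(\cdot|z):z\in K\}$ is compact in $L^1$, so its mass outside a large ball is uniformly small. This controls $\langle\int_{B^c}q_t\rangle$. Finally, $\langle\int_{B^c}p_t\rangle=\mathbb P_\star(Y_1\notin B)$. ∎

#### 5.3.3 Proof of Lemma 3

Fix $\mathbb T_0$ and $D$. All bounds below are uniform over $\theta\in\mathbb T_0$. When $X_s\sim\eta$, let $N_{s,m}(\eta)$ be the likelihood of $Y_{s:s+m-1}$ divided by $\prod_{t=s}^{s+m-1}G(Y_t)$. Let $\Phi_{s,m}\eta$ be the law of $X_{s+m}$ given these observations.

The quantity $N_{s,m}$ is nonincreasing in $m$. Round $m$ up to a multiple of $r$, and keep only the paths that lie in $D$ at every block boundary. This gives
$$N_{s,m}(\eta)\ge\eta(D)\exp\Big(-\sum_{t=s}^{s+m-1}u_t\Big).\tag{12}$$

*Step 1: forgetting.* We claim that there is $\rho<1$ with the following property. Almost surely, for $s$ fixed or $s=-m$, for all large $m$, and for all $\eta,\eta'$,
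$$\|\Phi_{s,m}\eta-\Phi_{s,m}\eta'\|_{TV}\le\frac{\rho^m}{\eta(D)\,\eta'(D)}.\tag{13}$$

Choose $\gamma$ with $\log(1/\gamma)>16r(\mathbb E_\star u_1+1)$. Given a compact $K\supseteq D$ and $\epsilon\in(0,1)$, call a time $t$ *typical* if both of the following hold:

- $Q_{\theta,t}(x,\mathbb X)\le\gamma$ on $\mathbb T_0\times K^c$;
- on $\mathbb T_0\times K^2$, the minimum $\beta_t$ of the density of $Q_{\theta,t}$ is at least $\epsilon$ times its maximum.

By A3(b) and A4(c), we can choose $K$, and then $\epsilon$, so that $t$ is typical with probability above $1-1/(8r)$. Cut the window into $n=\lfloor m/r\rfloor$ blocks followed by a remainder, and call a block typical if its starting time is. For large $m$, at most $n/8$ blocks are atypical, and the sum in (12) is at most $m(\mathbb E_\star u_1+1/2)$.

Let $A$ be a measurable set, and consider
$$N_{s,m}(\eta)N_{s,m}(\eta')\big(\Phi_{s,m}\eta(A)-\Phi_{s,m}\eta'(A)\big).$$
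This is the integral of $\mathbf 1_A(x_{s+m})-\mathbf 1_A(x'_{s+m})$ over two copies of the path, against $\eta\otimes\eta'$ and the product kernels.

In each typical block, subtract $\beta_t^2\mathbf 1_{K^4}$ from the density of $Q_{\theta,t}\otimes Q_{\theta,t}$. This leaves the integral unchanged. Indeed, all later kernels are invariant under exchange of the two copies, so integrating them gives an antisymmetric function, whose $\nu\otimes\nu$-integral over $K^2$ is zero. The new density is nonnegative, and on $K^4$ it is at most $1-\epsilon^2$ times the old one.

Pairs of paths with at least $n/4$ typical blocks in $K^4$ therefore contribute at most $(1-\epsilon^2)^{n/4}N_{s,m}(\eta)N_{s,m}(\eta')$.

For any other pair, more than $5n/8$ blocks lie outside $K^4$. Each boundary belongs to at most two blocks, so at least $5n/16-1-n/8\ge n/8-1$ typical blocks start outside $K^2$. From such a start the product kernel has mass at most $\gamma$, and from any other start it has mass at most one. These pairs contribute at most $\gamma^{n/8-1}$.

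Dividing by the normalizing constants and using (12) gives
$$\|\Phi_{s,m}\eta-\Phi_{s,m}\eta'\|_{TV}\le(1-\epsilon^2)^{n/4}+\frac{\gamma^{-9/8}e^{-m}}{\eta(D)\eta'(D)},$$
which proves (13).

*Step 2: the stationary filter.* By A4(c), an update of $r$ steps maps a tight family of laws to a family whose mass on $D$ is bounded away from zero.

Fix $x_0\in D$. We have $(\Phi_{-m-r,r}\delta_{x_0})(D)\ge e^{-u_{-m-r}}$ and $u_{-m}=o(m)$. By (13), $\Phi_{-m,m}\delta_{x_0}$ therefore converges in total variation, uniformly in $\theta$, along each residue class of $m$ modulo $r$.

For any $x_1\in\mathbb X$, the variables $\inf_\theta(\Phi_{-m-r-1,r+1}\delta_{x_1})(D)$ are positive and identically distributed. By (13) again,
$$\sup_\theta\|\Phi_{-m-r-1,m+r+1}\delta_{x_1}-\Phi_{-m,m}\delta_{x_0}\|_{TV}\to0$$
in probability. The limit thus depends neither on the residue class nor on the starting point, and hence not on $\mathbb T_0$. Call it $\bar\pi_{\theta,0}$, and define $\bar\pi_{\theta,t}$ by shifting the data.

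By A3(a), $\bar\pi_{\theta,t}$ is a uniform limit of weakly continuous functions of $\theta$, so it is weakly continuous. It satisfies the filtering recursion because the update is continuous in total variation. The families $(\bar\pi_{\theta,t-r})_{\theta\in\mathbb T_0}$ and $(\mu_\theta)_{\theta\in\mathbb T_0}$ are tight, so $\inf_\theta\bar\pi_{\theta,t}(D)>0$ and $\inf_\theta\pi_{\theta,r+1}(D)>0$. Applying (13) with $s=r+1$ completes the proof. ∎

#### 5.3.4 Proof of Lemma 4

Choose $\delta\in(0,1)$ so that the event $\{\inf_{\theta\in\mathbb T_0}\bar\pi_{\theta,s}(D)>4\delta\}$ has positive probability. The times $s$ at which it occurs cut $\mathbb Z$ into finite cycles, each starting at such a time. Put $v_t=u_t+\log(1/\delta)$.

If a cycle starts at a large time $s$, Lemma 3 gives $\inf_\theta\pi_{\theta,s}(D)\ge2\delta$. By (12), for all $s'\ge s$ and $\theta\in\mathbb T_0$,
$$\sum_{t=s}^{s'}e_t(q_{\theta,t})\le\sum_{t=s}^{s'}v_t-\log2.$$
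The same bound holds for $\bar q_{\theta,t}$. Without the term $-\log 2$, it holds for $q_t$ once $\Pi(\mathbb T_0|Y_{1:s-1})\ge1/2$, because $\prod_{t=s}^{s'}q_t(Y_t)$ is the posterior mean of $\prod_{t=s}^{s'}q_{\theta,t}(Y_t)$.

Let $S_t$ be the sum of $v$ over the cycle containing $t$. This sequence is stationary and finite. The losses are nonnegative, so a loss above $N$ can only occur in a cycle with $S_t>N$. Summing over cycles, including the last incomplete one, gives in all three cases
$$\sum_{t\le T}e_t\mathbf 1(e_t>N)\le O(1)+\sum_{t\le T}v_t\mathbf 1(S_t>N).$$
The term $O(1)$ accounts for finitely many initial losses, which are bounded on $\mathbb T_0$ by continuity and positivity. The ergodic theorem gives the claim with $\epsilon_N=\mathbb E_\star[v_1\mathbf 1(S_1>N)]$, and $\epsilon_N\to0$ by dominated convergence. ∎
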